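\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}

\title{The Middle Point Theorem: A Proof Without Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random search from a standard Gaussian prior was shown by Cauwet et al.\ to be worse, in median distance to the optimum, than a single point at the center, unless the budget is exponential in the dimension $d$. Their proof combines the asymptotics of the $\chi^2$ median with Chernoff's bound. In this note, we show that neither is needed: it suffices to compare one explicit density with its mirror image and with a translate. The proof takes a few lines, and uses no limit theorem, no moment and no tail inequality. It also removes the error term from the statement: the center wins in every dimension, against every budget $n\leq(4/e)^{d/4}$.
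\end{abstract}

\begin{table}[htb]
\centering\small
\caption{The two proofs of the middle point theorem, for $n$ points in dimension $d$. Both use a union bound. $m_0$ is the median squared distance from the center to the optimum.\label{comparison}}
\begin{tabular}{|l||c|c|}
\hline
 & Cauwet et al.~\cite{cauwet} & This note (Section \ref{sec:theory})\\
\hline\hline
Position of $m_0$ & asymptotic equivalence $m_0\sim d$ & $\sinh u<u$ for $u<0$\\
\hline
Chance of a close sample & Chernoff's bound for $\chi^2$ & $e^u<1$ for $u<0$\\
\hline
Dimensions covered & $d>d_0$, with $d_0$ unspecified & all $d\geq1$\\
\hline
Budgets covered & $n<\frac12(4/e+o(1))^{d/4}$ & $n\leq(4/e)^{d/4}$\\
\hline
\end{tabular}
\end{table}

\section{Introduction}
In one-shot optimization, $n$ points are chosen before any of them is evaluated, and the best one is kept. Random search is the usual baseline~\cite{bergstra}, and it seems natural to draw its points from the prior distribution of the optimum. \cite{centerbased} observed that favoring the center can work better. \cite[Theorem 1]{cauwet} made this rigorous for a standard normal prior on $\R^d$: for $d$ larger than some $d_0$, the median distance from the optimum to the best of $n$ independent standard normal points exceeds its median distance to the origin, unless
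\begin{equation}\label{original}
n\geq\tfrac12\left((1+o(1))\,\tfrac12\,e^{1/2}\right)^{-d/2}.
\end{equation}
We call this the middle point theorem. Later, \cite{meunier} identified the right order of the search variance for subexponential budgets, using concentration of non-central $\chi^2$ variables. \cite{pronzato} studied the mean error of spherically symmetric random designs, using integral formulas and extreme-value theory.

{\bf Contributions.} We give in Section \ref{sec:theory} an elementary, self-contained proof of the middle point theorem, in a stronger, non-asymptotic form (Table \ref{comparison}). Section \ref{sec:beyond} is a short complement on larger budgets; the proof does not depend on it.

{\bf Estimating vs comparing: two routes to the theorem.} The route of \cite[Lemmas 2--4]{cauwet} is to determine $m_0$ asymptotically, reduce to one sample by a union bound, and estimate a $\chi^2$ tail at a threshold known only up to a factor $1+o(1)$. We keep their union bound, and their remark that a sample's offset from the optimum is distributed as $\sqrt2$ times the center's. However, we never estimate the tail on its own. We compare it, under the integral sign, with the corresponding probability for the center, which is $\frac12$ by definition of the median. There is then no generating function to compute, no parameter to optimize and no error term to propagate.

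\section{Samplers and performance measure}
The optimum $x^*$ is a standard normal vector in $\R^d$, and $\|\cdot\|$ is the Euclidean norm.

\paragraph*{Middle point} proposes the origin only. Its loss is $S_0=\|x^*\|^2$.

\paragraph*{Random search} proposes $n\geq1$ standard normal vectors $x_1,\dots,x_n$, independent of each other and of $x^*$. Its loss is $S_n=\min_{i\leq n}\|x_i-x^*\|^2$.

\paragraph*{Performance measure.} As in \cite{cauwet}, $m_0$ and $m_n$ denote the medians of $S_0$ and $S_n$, so that the median distances are $\sqrt{m_0}$ and $\sqrt{m_n}$. Since $P(S_n\leq m_n)\geq\frac12$, we have $m_n>m_0$ as soon as $P(S_n\leq m_0)<\frac12$.

\section{Theory: why does the middle point win?}\label{sec:theory}
The tools below are classical. The inequality $m_0<d$, which we reprove on the way, is known~\cite{chenrubin}. \cite{groeneveld} located medians by comparing a density with a mirror image, and \cite{berg} studied gamma medians on a logarithmic scale. Bounding a likelihood ratio is the change-of-measure principle that also underlies Chernoff's bound~\cite{chernoff}, which explains why we meet the constant of Eq.~\ref{original}.

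In polar coordinates, $\|x^*\|$ has density proportional to $r^{d-1}e^{-r^2/2}$. Substituting $r^2=de^u$, the variable $U=\log(S_0/d)$ has density
\[
f(u)=C_d\exp\left(\tfrac d2\,(u-e^u)\right),\qquad u\in\R,
\]
where the value of $C_d>0$ plays no role.

\begin{lemma}\label{ratios}
For every $u<0$,
\[
\text{\rm(a)}\quad f(-u)<f(u),
\qquad\qquad
\text{\rm(b)}\quad (4/e)^{d/4}\,f(u-\log2)<f(u).
\]
\end{lemma}
\begin{proof}
The left-hand sides, divided by $f(u)$, equal $e^{d(\sinh u-u)}$ and $e^{d(e^u-1)/4}$ respectively. Both exponents are negative for $u<0$.
\end{proof}

\begin{theorem}[Middle point theorem]\label{main}
Consider any $d\geq1$ and $1\leq n\leq(4/e)^{d/4}$. Then the median of $\min_{i\leq n}\|x_i-x^*\|$ is strictly greater than the median of $\|x^*\|$.
\end{theorem}
\begin{proof}
By (a), $U$ has more than half of its mass on $(-\infty,0)$, so its median $\mu=\log(m_0/d)$ is negative. Each $x_i-x^*$ is distributed as $\sqrt2\,x^*$, so $\log(\|x_i-x^*\|^2/d)$ has density $f(u-\log2)$. By the union bound, and then by (b),
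\[
P(S_n\leq m_0)\;\leq\;\int_{-\infty}^{\mu}n\,f(u-\log2)\,du\;<\;\int_{-\infty}^{\mu}f(u)\,du\;=\;\frac12.
\]
Hence $m_n>m_0$.
\end{proof}

{\bf Recovering the original statement.} We have $(\frac12e^{1/2})^{-d/2}=(4/e)^{d/4}$. Theorem \ref{main} therefore gives \cite[Theorem 1]{cauwet} with $d_0=0$, with the $o(1)$ of Eq.~\ref{original} equal to zero, and with the prefactor $\frac12$ improved to $1$. In particular, the budget may be fixed or may grow with the dimension.

\section{Beyond the theorem: larger budgets \& recentering}\label{sec:beyond}
Theorem \ref{main} covers $n\leq c^{d/2}$ with $c=2/\sqrt e\approx1.213$. If we accept an asymptotic statement, a different short argument improves this constant. It compares the two samplers on the same optimum, as done in \cite{meunier}. The computation is the union--Bhattacharyya bound familiar from random coding~\cite{gallager}.

\begin{prop}\label{larger}
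Consider $1<c<5/4$. There is $d_0$, depending only on $c$, such that $m_n>m_0$ whenever $d>d_0$ and $1\leq n\leq c^{d/2}$.
\end{prop}
\begin{proof}
Let $\epsilon=\frac12\log\frac{5}{4c}>0$ and $\Delta=S_n-S_0=\min_i\left(\|x_i\|^2-2\langle x_i,x^*\rangle\right)$. Bounding a maximum by a sum, and integrating first in $x^*$ and then in $x_1$, we get
\begin{equation}\label{duel}
\E\,e^{-\Delta/4}\leq n\,\E\,e^{\langle x_1,x^*\rangle/2-\|x_1\|^2/4}
=n\,\E\,e^{-\|x_1\|^2/8}=n\,(5/4)^{-d/2}.
\end{equation}
This is at most $e^{-\epsilon d}$, so Markov's inequality gives $P(\Delta\leq2\epsilon d)\leq e^{-\epsilon d/2}$. By the law of large numbers, $P(|S_0-d|<\epsilon d)\to1$. Thus $S_0<(1+\epsilon)d<S_n$ with probability tending to $1$, uniformly over $n\leq c^{d/2}$. Once this probability exceeds $\frac12$, we have $m_0<(1+\epsilon)d<m_n$.
\end{proof}

Taking $2/\sqrt e<c<5/4$ shows that the middle point theorem holds whichever null sequence is prescribed for the $o(1)$ in Eq.~\ref{original}.

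{\bf Recentering.} If the samples are multiplied by a factor $\lambda$, as proposed in \cite{cauwet}, the right-hand side of Eq.~\ref{duel} becomes $n(1+\lambda^2/4)^{-d/2}$, and this bounds $P(\Delta\leq0)$. Beating the center with probability at least $\frac12$ therefore requires $\lambda^2\leq4\left((2n)^{2/d}-1\right)$. For $n\to\infty$ and $\log n=o(d)$, this is the necessary condition $\lambda^2=O(\log(n)/d)$ first obtained in \cite[Theorem 2]{meunier}.

\section{Conclusion}
\paragraph*{Theoretical results.} On a logarithmic scale, the loss of one random sample is distributed as the loss of the center, shifted by $\log2$. Below the median of the center, this shift divides the density by more than $(4/e)^{d/4}$, whereas taking the best of $n$ samples multiplies probabilities by at most $n$. This proves the middle point theorem in every dimension (Section \ref{sec:theory}).

\paragraph*{Practical recommendations.} The advice of \cite{cauwet} to include the center in a design now comes with explicit figures. With a standard normal optimum, the center alone has a smaller median distance than random search with $11$ points in dimension $25$, with $15{,}000$ points in dimension $100$, and with $1.9$ million points in dimension $150$.

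\begin{thebibliography}{99}
\bibitem{berg} C.~Berg and H.~L.~Pedersen (2008). Convexity of the median in the gamma distribution. \emph{Arkiv f\"or Matematik}, 46(1):1--6.

\bibitem{bergstra} J.~Bergstra and Y.~Bengio (2012). Random search for hyper-parameter optimization. \emph{Journal of Machine Learning Research}, 13:281--305.

\bibitem{cauwet} M.-L.~Cauwet, C.~Couprie, J.~Dehos, P.~Luc, J.~Rapin, M.~Riviere, F.~Teytaud and O.~Teytaud (2019). Fully parallel hyperparameter search: Reshaped space-filling. arXiv:1910.08406. Conference version, with N.~Usunier, in ICML 2020. Statement numbers refer to the arXiv version.

\bibitem{chenrubin} J.~Chen and H.~Rubin (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. \emph{Statistics \& Probability Letters}, 4:281--283.

\bibitem{chernoff} H.~Chernoff (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507.

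\bibitem{gallager} R.~G.~Gallager (1968). \emph{Information Theory and Reliable Communication}. Wiley.

\bibitem{groeneveld} R.~A.~Groeneveld and G.~Meeden (1977). The mode, median, and mean inequality. \emph{The American Statistician}, 31:120--121.

\bibitem{meunier} L.~Meunier, C.~Doerr, J.~Rapin and O.~Teytaud (2020). Variance reduction for better sampling in continuous domains. arXiv:2004.11687.

\bibitem{pronzato} L.~Pronzato and A.~Zhigljavsky (2026). Non-asymptotic quantisation of spherically symmetric distributions. arXiv:2605.12568.

\bibitem{centerbased} S.~Rahnamayan and G.~G.~Wang (2009). Center-based sampling for population-based algorithms. In \emph{IEEE Congress on Evolutionary Computation}, pages 933--938.
\end{thebibliography}

\end{document}
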